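# Nearly Tight Round Bounds for Hypervolume Batch Selection with Many Objectives and an Exact Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning for multi-objective combinatorial optimization often selects a batch of $n$ designs by solving $n$ greedy subproblems, each depending on the previous ones. Lee, Song, and Cho (2024) train one policy on all of these subproblems at once. We ask how much of the dependence any method can remove. We consider hypervolume improvement with $m$ objectives of logarithmic bit length. We count rounds of polynomially many parallel calls to an exact solver, which maximizes any reward of one design and its objective vector. If each greedy step may lose a small fixed fraction of the largest single-design hypervolume, then $\min\{n,\sqrt m\}$ rounds are necessary and sufficient, up to logarithmic factors. The algorithm rests on an isolation lemma for nonlinear statistics. If the batch must instead attain a fixed approximation ratio below $1-1/e$, the answer is $\min\{n,(nm)^{1/3},m\}$, again up to logarithmic factors. Finally, with about $r^2$ objectives, $r\le n$ parallel rounds guarantee essentially no better ratio than $r$ ordinary greedy steps.

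## 1. Introduction

In expensive multi-objective combinatorial optimization, an active learner repeatedly proposes a batch of $n$ designs that maximizes an acquisition function, such as hypervolume improvement (HVI). The design space is too large to enumerate, so the batch is assembled with a solver that searches for one design at a time. The greedy algorithm attains the ratio $1-1/e$ with $n$ consecutive solver calls (Nemhauser et al., 1978).

Lee et al. (2024) identify this chain of calls as a bottleneck and address it by training a set-conditioned policy. They show that an ideal policy reproduces the greedy algorithm, and they bound the loss caused by approximate steps. Their analysis leaves open how many sequential stages are needed to obtain such steps.

We answer this question for an exact solver. To our knowledge, the best bound available from earlier methods is $\tilde O(\min\{n,m\})$ rounds for $m$ objectives, by the sample-and-prune technique of Kumar et al. (2015). Our contributions are as follows.

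- We simulate all $n$ greedy steps to fixed additive accuracy in $\tilde O(\sqrt m)$ rounds. The bound is polylogarithmic in $n$ and independent of the size of the design space.
- We prove that $\tilde\Omega(\min\{n,\sqrt m\})$ rounds of polynomially many calls are necessary for this task, whatever rewards are used.
- We show that a fixed approximation ratio below $1-1/e$ takes $\tilde\Theta(\min\{n,(nm)^{1/3},m\})$ such rounds at logarithmic bit length. Thus multiplicative guarantees, the kind studied by Lee et al., can cost quadratically more rounds than additive ones.

## 2. Preliminaries

### 2.1 Hypervolume Improvement

Let $n,m\ge2$. An instance consists of a finite design space $\mathcal X$, a finite set $P\subset\mathbb R_{\ge0}^m$ of evaluated vectors, and a deterministic surrogate
$$f:\mathcal X\to\mathcal Y=\{0,1,\dots,2^b\}^m,\qquad b\ge1.$$
Only $f$ is unknown to the algorithm. The reference point is the origin, and the HVI of a batch $B$ is
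$$a(B)=\mathrm{Vol}\Big(\bigcup_{x\in B}[0,f(x)]\setminus\bigcup_{y\in P}[0,y]\Big).$$
The gain of a design is $\Delta(x\mid B)=a(B\cup\{x\})-a(B)$. We write
$$\mathrm{OPT}=\max_{|B|\le n}a(B),\qquad v=\max_x\mathrm{Vol}[0,f(x)].$$

**Definition 2.1 (Additive Greedy Sequence).** A sequence $x_0,\dots,x_{n-1}$, with $B_i=\{x_j:j<i\}$, is an *$\varepsilon$-additive greedy sequence* if, for every $i$,
$$\Delta(x_i\mid B_i)\ge\max_x\Delta(x\mid B_i)-\varepsilon v.$$

Submodularity gives $\max_x\Delta(x\mid B)\ge(\mathrm{OPT}-a(B))/n$. By induction, such a sequence satisfies
$$a(B_n)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon nv.\tag{1}$$

### 2.2 Rounds of Solver Calls

**Definition 2.2 (Parallel Algorithm).** A *solver call* specifies any reward $R:\mathcal X\times\mathcal Y\to\mathbb R$. It returns a pair $(x,f(x))$ maximizing $R(x,f(x))$, with ties broken by a fixed order on $\mathcal X$.

An *$(r,q)$-algorithm* is a randomized algorithm that makes $r\ge1$ rounds of at most $q$ simultaneous calls and outputs at most $n$ designs. Before the first round and after each round, it may also evaluate $f$ at $q$ adaptively chosen designs. Other computation is free.

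The permitted rewards include marginal gains, scalarizations, and diversity penalties. The model also contains an idealized form of the training procedure of Lee et al.: at each of $r$ updates of the behavior policy, sample up to $q$ conditioning sets, solve their subproblems exactly, and refit the policy arbitrarily. Sampling is charged to the evaluation budget.

## 3. Methods

### 3.1 Additive Accuracy in About $\sqrt m$ Rounds

Our algorithms share one routine. A *region* is a set of objective vectors, and a design lies in a region if its vector does. A call can be restricted to a region by assigning a sufficiently low reward to all other vectors.

> **Algorithm 1: Sample and Scan**
>
> **Input:** at most $n$ regions, each with a distribution over rewards; a list $L$; a score that never increases as $L$ grows; thresholds $t_0<t_1$.
>
> A design is *active* if its score exceeds $t_1$, and *acceptable* if its score exceeds $t_0$. Repeat:
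> 1. For each region, draw $8n$ independent rewards. In one round, maximize each over the active designs of that region.
> 2. Stop if no region contains an active design.
> 3. Scan the designs found in a fixed order. Append each one that is acceptable at that moment to $L$. Stop as soon as $L$ has $n$ entries.

Each round makes most of the likely answers unacceptable. The difficulty is that other designs could trail these answers by a tiny margin and take their place in the next round. The following lemma rules this out when the two groups can be distinguished by a simple family of tests.

For $S\subset\mathbb R^d$, let $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$ be its Gaussian width, where $g$ is a standard Gaussian vector.

**Lemma 3.1 (Isolation).** Let $Y_0,Y_1$ be nonempty finite subsets of the probability simplex in $\mathbb R^d$. Let $\Theta=-\Theta\subset[-1,1]^d$ satisfy
$$\sup_{\theta\in\Theta}\langle\theta,\phi_0-\phi_1\rangle\ge\eta>0\qquad\text{for all }\phi_0\in Y_0,\ \phi_1\in Y_1.$$
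Put $\Gamma=\max_{\phi\in Y_0}\langle g,\phi\rangle-\max_{\phi\in Y_1}\langle g,\phi\rangle$. Then, for every $\gamma>0$,
$$\Pr(|\Gamma|<\gamma)\le32\,\gamma\,w(\Theta)\,\eta^{-3}\ln d.$$

The test may depend on the pair, so the two sets need not be linearly separable. Their cardinalities do not enter the bound.

We apply the lemma in logarithmic coordinates $z=\ln f(x)$. All balls are $\ell_1$ balls in these coordinates. Given a ball with center $c$ and radius $\rho$, and an accuracy $\zeta\in(0,1)$, define the *levels* to be $0$ and the numbers
$$\pm(\zeta\rho/m)(1+\zeta)^j\in[-\rho,\rho],\qquad j=0,1,\dots.$$
For $z$ in the ball, obtain $\hat z$ by rounding each $z_i-c_i$ toward zero to a level. For each nonzero level $l$, put
$$\phi(z)_{i,l}=\frac{|l|}{\rho}\,\mathbf 1[\hat z_i-c_i=l].$$
Add one slack coordinate so that $\phi(z)$ lies in the simplex in $\mathbb R^d$. Then
$$\|z-\hat z\|_1\le2\zeta\rho,\qquad d=O\big(m\zeta^{-1}\log(m/\zeta)\big).\tag{2}$$
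The random reward for this ball is $\langle g,\phi(z)\rangle$.

> **Algorithm 2: Parallel Additive Greedy**
>
> Find $v$ with one call, and return any sequence if $v=0$. Set $D=4\ln(2n/\varepsilon)$ and start with an empty list $B$.
>
> For $\tau=1-\varepsilon/2,\,1-\varepsilon,\dots$, while $\tau>\varepsilon/2$:
> 1. Let $Z$ be the region of vectors whose current gain exceeds $\tau v$. Let $\rho$ be the smallest of $D,2D,4D,\dots$ that is at least $mb$. Start with the single center $0$.
> 2. **Covering.** While $\rho>D$, run Algorithm 1 on the intersections of $Z$ with the radius-$\rho$ balls around the centers. Use $\zeta=1/32$, an empty list, the distance to the list as score (initially $\infty$), and thresholds $\rho/4<\rho/2$. If the list fills, complete $B$ with its designs and return. Otherwise, take its points as the new centers and halve $\rho$.
> 3. **Selection.** Run Algorithm 1 on the intersections of $Z$ with the radius-$D$ balls around the centers. Use $\zeta=\varepsilon/(32D)$, the list $B$, the score $\Delta(\cdot\mid B)/v$, and thresholds $\tau-\varepsilon/2<\tau$. Return if $B$ fills.
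>
> Complete $B$ arbitrarily and return it.

**Theorem 3.2.** For every instance and $\varepsilon\in(0,1)$, Algorithm 2 returns an $\varepsilon$-additive greedy sequence. It makes at most $8n^2$ calls per round, and its expected number of rounds is
$$O\big(\sqrt m\;\varepsilon^{-5}\log^7(nmb/\varepsilon)\big).$$

The main step is to show that differences in hypervolume gain are detected by tests of width $\tilde O(\sqrt m)$, however complicated the dominated region is. By (1), the theorem also gives the ratio $1-1/e-\varepsilon$ in $\tilde O(\sqrt m)$ rounds, for fixed $\varepsilon$, whenever $\mathrm{OPT}=\Omega(nv)$.

### 3.2 A Matching Lower Bound

**Theorem 3.3.** There is an absolute constant $c>0$ with the following property. Suppose that $q\ge n$ and
$$r\le c\min\left\{n,\ \frac{\sqrt{m/\log q}}{\log n}\right\}.$$
For every $(r,q)$-algorithm, there is an instance with $P=\emptyset$, $b=O(\log m)$, and $\mathrm{OPT}\ge7nv/8>0$ on which its output satisfies $a(B)\le nv/4$ with probability at least $3/4$.

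By (1), such an output is not a $1/4$-additive greedy sequence.

### 3.3 Bounds for Multiplicative Accuracy

When the evaluated set already dominates most of every box, an error of $\varepsilon v$ is too coarse. This case is strictly harder.

**Theorem 3.4.** For $\varepsilon\in(0,1)$, there is an algorithm with at most $8n$ calls per round that always attains $a(B)\ge(1-1/e-\varepsilon)\mathrm{OPT}$. Its expected number of rounds is
$$O\big(\varepsilon^{-2}\log n\cdot\min\{n,(nmb)^{1/3},mb\}\big).$$

**Theorem 3.5.** Let $r\le n\le q$. For every $(r,q)$-algorithm, each conclusion below holds on some instance with $b=O(\log(nm))$ and $|P|\le(nm+1)^2$.

1. Let $\alpha\in(0,1)$, and let $c_\alpha>0$ be a sufficiently small constant depending only on $\alpha$. If
$$r\le c_\alpha\min\{n,\ (nm/\log q)^{1/3},\ m/\log q\},$$
then $\mathbb E\,a(B)<\alpha\,\mathrm{OPT}$.
2. Let $\delta\in(0,1/3]$. If $m\ge130\,r^2\delta^{-2}\ln(15q^3/\delta)$, then
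$$\mathbb E\,a(B)\le\big(1-(1-1/n)^r+2\delta\big)\mathrm{OPT}.$$

The first $r$ exact greedy steps already attain the ratio $1-(1-1/n)^r$. In the second regime, therefore, $q$ calls per round improve the worst-case ratio by at most $2\delta$ over one call per round. This applies in particular to the idealized policy training of Section 2.2.

All proofs are in Appendix A.

## 4. Related Works

**Greedy policies.** Ross et al. (2013) learn a single policy for building lists with submodular rewards. Lee et al. (2024) develop set-conditioned policies for batch acquisition. Our question comes from their discussion of parallelization.

**Parallel submodular maximization.** Balkanski et al. (2019) and Ene and Nguyen (2019) approach the ratio $1-1/e$ in $O(\log|\mathcal X|)$ rounds of value queries, at fixed accuracy. Their algorithms inspect the whole ground set. Assadi and Khanna (2018) prove round lower bounds for maximum coverage in a communication model. Algorithm 1 follows Kumar et al. (2015), and decreasing thresholds appear in Badanidiyuru and Vondrák (2014). Our improvement comes from the sampling distribution and its analysis.

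**Parallel convex optimization.** Revealing one layer per round is an idea of Karp et al. (1988) and Nemirovski (1994). Gaussian perturbation gives parallel speedups in Duchi et al. (2012) and Bubeck et al. (2019), and the latter also obtain square-root and cube-root bounds. Their gradient oracle is local, whereas our lower bounds must withstand global maximization of arbitrary rewards. We obtain them by combining the classical Gumbel-max identity with bounded differences.

**Isolation and low-complexity approximation.** Lemma 3.1 is in the spirit of Mulmuley et al. (1987) and of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015). Its proof uses a maximum-entropy approximation against a family of tests, as in Dudík et al. (2007). Measuring a nonlinear function by the Gaussian width of its gradients is due to Eldan (2018), following Chatterjee and Dembo (2016).

## 5. Conclusion

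We determined, up to logarithmic factors, how many rounds of exact solver calls hypervolume batch selection needs at fixed additive or multiplicative accuracy. The results are worst-case and asymptotic in the number of objectives, so they do not predict performance on benchmarks with two to four objectives. The upper bounds count rounds and calls, and do not account for the cost of computing hypervolumes or running the solver. The optimal dependence on $\varepsilon$ remains open.

## A. Mathematical Details

### A.1 Proof of Lemma 3.1

We first construct a monotone map of small Gaussian width that distinguishes the two sets. Put $\kappa=4\ln d/\eta$ and $\mathcal K=\kappa\,\overline{\mathrm{conv}}(\Theta)$. For each $\phi\in Y_0\cup Y_1$, choose
$$k(\phi)\in\operatorname*{argmax}_{k\in\mathcal K}\Big(\langle k,\phi\rangle-\ln\sum_i e^{k_i}\Big),$$
and let $p(\phi)$ be the softmax of $k(\phi)$. First-order optimality gives
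$$\langle\phi-p(\phi),\,k'-k(\phi)\rangle\le0\qquad(k'\in\mathcal K).\tag{3}$$
Since $\phi$ lies in the simplex,
$$\langle\phi-p,k\rangle\le\ln\sum_i e^{k_i}-\langle p,k\rangle=-\sum_ip_i\ln p_i\le\ln d.$$
Taking $k'=\pm\kappa\theta$ in (3) gives $|\langle\phi-p(\phi),\theta\rangle|\le\eta/4$ for every $\theta\in\Theta$. Consequently, $\|p(\phi_0)-p(\phi_1)\|_1\ge\eta/2$ whenever $\phi_0\in Y_0$ and $\phi_1\in Y_1$.

For any two points $\phi,\phi'$, adding their inequalities (3) and applying Pinsker's inequality gives
$$\langle k-k',\phi-\phi'\rangle\ge\langle k-k',p-p'\rangle=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\ge\|p-p'\|_1^2.$$
The left side is therefore always nonnegative, and it is at least $\eta^2/4$ for points in different sets.

The sets $Y_0,Y_1$ are disjoint by hypothesis. For $\beta>0$ and $t\in\mathbb R$, define a distribution on their union by
$$\pi_t(\phi)\propto\exp\big(\beta\langle g,\phi\rangle+\beta t\,\mathbf 1[\phi\in Y_1]\big).$$
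Gaussian integration by parts yields
$$
\begin{aligned}
\kappa\,w(\Theta)&\ge\mathbb E\sum_\phi\pi_t(\phi)\langle g,k(\phi)\rangle\\
&=\frac\beta2\,\mathbb E\sum_{\phi,\phi'}\pi_t(\phi)\pi_t(\phi')\langle k(\phi)-k(\phi'),\phi-\phi'\rangle\\
&\ge\frac{\eta^2}{4}\,\mathbb E\big[\beta\,\pi_t(Y_0)\pi_t(Y_1)\big]
=\frac{\eta^2}{4}\,\mathbb E\,\partial_t\pi_t(Y_1).
\end{aligned}
$$
Integrating over $t\in[-\gamma,\gamma]$, we obtain
$$\mathbb E[\pi_\gamma(Y_1)-\pi_{-\gamma}(Y_1)]\le8\gamma\kappa\,w(\Theta)/\eta^2.$$
The quantity in brackets is nonnegative. As $\beta\to\infty$, it tends to $1$ on the event $|\Gamma|<\gamma$. Fatou's lemma completes the proof. ∎

### A.2 Proof of Theorem 3.2

Consider a round of Algorithm 1 and a region that contains an active design at its start. A *fresh answer* is the result of an independent repetition of one of that round's calls for the region. Call the round *good* for the region if, at its end, either the list is full or a fresh answer is acceptable with probability at most $1/4$.

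**Lemma A.1.** Conditionally on all earlier rounds, the round is good with probability at least $1/2$.

*Proof.* Just before the region's $j$th answer is scanned, let $u_j$ be the probability that a fresh answer would be appended. Set $u_j=0$ if the list is full. The $j$th answer is independent of those scanned earlier, so $\sum_{j=1}^{8n}\mathbb Eu_j\le n$. This probability never increases during the scan. Its final value thus has expectation at most $1/8$, and Markov's inequality applies. ∎

Next we construct the tests. In each case, $\phi$ is the embedding that Algorithm 2 uses for the region.

**Lemma A.2.** Fix a region and the current list. There is a symmetric set $\Theta\subset[-1,1]^d$ that separates the images of the region's active designs from those of its unacceptable designs, in the sense of Lemma 3.1, with the following parameters.

1. In a covering step, $\eta=1/8$ and $w(\Theta)\le\sqrt{2d\ln(2n)}$.
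2. In a selection step, $\eta=\varepsilon/(8D)$ and $w(\Theta)\le\sqrt{2d\,(4+D\ln(emD))}$.

*Proof.* Let the ball have center $c$ and radius $\rho$. To any 1-Lipschitz functions $\chi_1,\dots,\chi_m$, associate the test
$$\theta_{i,l}=\frac{\chi_i(c_i+l)-\chi_i(c_i)}{|l|}\in[-1,1],$$
with slack coordinate zero. It satisfies
$$\sum_i\big(\chi_i(\hat z_i)-\chi_i(\hat z'_i)\big)=\rho\,\langle\theta,\phi(z)-\phi(z')\rangle.\tag{4}$$

*Covering.* An unacceptable point is within distance $\rho/4$ of some list point, while every active point is farther than $\rho/2$ from that list point. By (2), these distances still differ by at least $\rho/8$ after rounding. The distance to a list point has the form used in (4). At most $2n$ tests, including signs, therefore suffice. Each has Euclidean norm at most $\sqrt d$, which gives the width bound.

*Selection.* Here $\rho=D$. Let $\mu_t$ be the law of $t-E$, where $E$ is a standard exponential variable. In logarithmic coordinates, a uniform point of the box $[0,e^z]$ has law $\mu_z=\bigotimes_i\mu_{z_i}$.

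Let $U$ be the currently undominated set in these coordinates, and put $\psi(z)=\mu_z(U)$. The total variation distance between $\mu_t$ and $\mu_{t'}$ is at most $|t-t'|$, so $\psi$ is 1-Lipschitz in $\ell_1$.

The score is the product of $\psi(z)$ and $e^{\sum_i z_i}/v$, both of which lie in $[0,1]$. The scores of an active point $z$ and an unacceptable point $z'$ differ by more than $\varepsilon/2$. Each point moves by at most $\varepsilon/16$ under rounding, so
$$|\psi(\hat z)-\psi(\hat z')|+\Big|\sum_i(\hat z_i-\hat z'_i)\Big|\ge\varepsilon/4.\tag{5}$$
By (4), the second term is measured by a single test $\theta^\circ$.

For the first term, fix $u\in\mathbb R^m$ and define
$$\chi_i^u(t)=\mu_t\{u_i':(u_{-i},u_i')\in U\}.$$
These functions are 1-Lipschitz. Let $\theta(u)$ be their test. For $t\in[0,1]$, set
$$\nu_t=\bigotimes_i\big(t\mu_{\hat z_i}+(1-t)\mu_{\hat z'_i}\big),\qquad\bar\nu=\int_0^1\nu_t\,dt.$$
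The product rule gives
$$\frac{d}{dt}\nu_t(U)=\mathbb E_{u\sim\nu_t}\sum_i\big(\chi_i^u(\hat z_i)-\chi_i^u(\hat z_i')\big).$$
Integrating and using (4), we obtain
$$\psi(\hat z)-\psi(\hat z')=D\,\big\langle\mathbb E_{\bar\nu}\theta(u),\,\phi(z)-\phi(z')\big\rangle.\tag{6}$$

All the measures $\bar\nu$ have small relative entropy with respect to one reference measure,
$$\omega=\bigotimes_i\omega_i,\qquad\omega_i=(1-1/m)\mu_{c_i}+(1/m)\,\mathrm{Unif}[c_i,c_i+D].$$
Indeed, for $l\le0$ the density of $\mu_{c_i+l}$ with respect to $\omega_i$ is at most $e^{|l|+2/m}$. For $0<l\le D$, it is at most $e^{2/m}$ below $c_i$. Above $c_i$ it is at most $mD$, and $\mu_{c_i+l}$ has mass at most $l$ there. In both cases,
$$\mathrm{KL}(\mu_{c_i+l}\|\omega_i)\le2/m+|l|\ln(emD).$$
Additivity and convexity of relative entropy now give
$$\mathrm{KL}(\bar\nu\|\omega)\le J:=2+D\ln(emD).$$

Take
$$\Theta=\{\pm\theta^\circ\}\cup\{\pm\mathbb E_\nu\theta(u):\mathrm{KL}(\nu\|\omega)\le J\}.$$
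Equations (5) and (6) give the separation $\eta=\varepsilon/(8D)$. For $\beta>0$, the entropy inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\omega)+\ln\mathbb E_\omega e^F$ implies
$$\beta\sup_{\theta\in\Theta}\langle g,\theta\rangle\le J+\ln\Big(2\cosh(\beta\langle g,\theta^\circ\rangle)+2\,\mathbb E_\omega\cosh(\beta\langle g,\theta(u)\rangle)\Big).$$
By Jensen's inequality, $\beta w(\Theta)\le J+\ln4+\beta^2d/2$. Optimizing $\beta$ proves the claim. ∎

*Proof of Theorem 3.2.* We first check correctness. At the start of phase $\tau$, every gain is at most $(\tau+\varepsilon/2)v$. This holds initially by the definition of $v$.

The designs in $Z$ have logarithmic vectors in $[0,b]^m$, so the initial ball covers them. Each covering run that does not fill its list produces a cover of half the radius. The selection step therefore either fills $B$ or leaves every gain at most $\tau v$, which preserves the invariant. Each design it appends has gain above $(\tau-\varepsilon/2)v$, as required.

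If a covering run fills its list, its $n$ points are pairwise more than $D/2$ apart. The intersection of two of their boxes has volume
$$\exp\Big(\tfrac12\big(\textstyle\sum_iz_i+\sum_iz_i'-\|z-z'\|_1\big)\Big)\le ve^{-D/4}=\frac{\varepsilon v}{2n}.$$
Each of these designs thus still has gain above $(\tau-\varepsilon/2)v$ when appended. After the last phase, all gains are at most $\varepsilon v$, so any completion is valid.

We now count rounds. Fix one run of Algorithm 1 and one region. Let $W$ be the width bound of Lemma A.2, and put $\gamma=\eta^3/(128W\ln d)$. Use as a potential the Gaussian width of the image under $\phi$ of the region's active designs. While there are such designs, it lies in $[0,\sqrt{2\ln d}]$.

Consider a good round that leaves the list unfilled and some design of the region active. Let $Y_1$ be the image of the designs that remain active. Let $Y_0$ be the image of the previously active designs that have become unacceptable. Condition on these sets and draw a fresh $g$.

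Goodness gives $\Pr(\Gamma\ge0)\ge3/4$, and Lemma 3.1 gives $\Pr(|\Gamma|<\gamma)\le1/4$. The potential therefore falls by at least
$$w(Y_0\cup Y_1)-w(Y_1)=\mathbb E\max\{\Gamma,0\}\ge\gamma/2.$$

After $T=O(W\eta^{-3}\log^{3/2}d)$ good rounds, the region has no active design or the list is full. By Lemma A.1, a Chernoff bound, and a union bound over the regions, the run takes $O(T+\log n)$ rounds in expectation.

Write $N=nmb/\varepsilon$. By (2) and Lemma A.2,
$$T=O(\sqrt m\log^{5/2}N)\ \text{ for covering},\qquad T=O(\sqrt m\,\varepsilon^{-7/2}\log^{13/2}N)\ \text{ for selection}.$$
There are at most $2/\varepsilon$ phases, each with $O(\log(mb))$ covering runs and at most one selection run. Summing proves the theorem. ∎

### A.3 Proof of Theorem 3.4

The exact greedy algorithm gives the bound $n$. For the other two bounds, find $v_0=\max_xa(\{x\})$ with one call. Assume $v_0>0$, and put $\beta=\varepsilon/3$.

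For $\tau=v_0,(1-\beta)v_0,\dots$, run Algorithm 1 with a single region containing all vectors, the batch as its list, and the gain as its score. Use the thresholds $(1-3\beta)\tau<(1-\beta)\tau$. Every gain is at most $\tau$ when a phase starts. Stop when the batch is full or $\tau\le v_0/(en)$. There are $O(\varepsilon^{-1}\log n)$ phases.

If the batch fills, every step has at least $1-\varepsilon$ times the maximum gain, so the ratio is at least $1-e^{-(1-\varepsilon)}\ge1-1/e-\varepsilon$. Otherwise, $\mathrm{OPT}-a(B)\le n\tau\le\mathrm{OPT}/e$. By Lemma A.1, it remains to bound the number of good rounds per phase. We give two reward distributions and use the better one.

**Uniform rewards.** Assign independent uniform rewards to the vectors of $\mathcal Y$. A good round that does not fill the batch reduces the number of distinct active vectors by a factor of at least four. Since $\ln|\mathcal Y|\le2mb$, there are $O(mb)$ good rounds.

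**Gaussian rewards.** Assign independent standard Gaussian weights to the unit cells of $[0,2^b]^m$ that are undominated at the start of the phase. Reward each box by its total weight. The expected maximum reward of an active design lies in $[0,2\sqrt{\tau mb}]$, and we use it as the potential.

Consider a good round that appends $k\ge1$ designs, leaves the batch unfilled, and leaves an active design. Let $C$ be the set of newly dominated cells, so that $1\le|C|\le k\tau$. A previously active box that is now unacceptable contains at least $2\beta\tau$ cells of $C$. A box that remains active contains at most $\beta\tau$.

Draw fresh weights and subtract $1/(2\sqrt{|C|})$ on each cell of $C$. By Pinsker's inequality, this changes their law by at most $1/4$ in total variation. With probability at least $1/2$, the winner among the previously active designs under the shifted weights is therefore unacceptable. On this event, its unshifted weight exceeds that of every remaining active box by at least $\beta\tau/(2\sqrt{|C|})$.

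The potential thus falls by at least $(\beta/4)\sqrt{\tau/k}$. Over these rounds, $\sum k^{-1/2}\le8\sqrt{mb}/\beta$ and $\sum k\le n$. By Hölder's inequality, their number is at most
$$\Big(\sum k^{-1/2}\Big)^{2/3}\Big(\sum k\Big)^{1/3}\le4(nmb/\beta^2)^{1/3}.$$
At most one further good round ends the phase. ∎

### A.4 Hiding Designs from Every Reward

Let $\mathcal X=\{1,\dots,Q\}^s$, with $Q\ge2$ and Hamming distance $d_H$. Let $M$ be a $K\times s$ matrix of independent uniform symbols. Each $\sigma\in\{1,\dots,K\}^s$ selects the string $M_\sigma=(M_{\sigma_i,i})_{i\le s}$.

Draw independent Gumbel variables $G_\sigma$, with $\Pr(G_\sigma\le t)=\exp(-e^{-t})$. A *cluster of level $\ell$* is the random set
$$C(\ell)=\{x:d_H(x,M_\sigma)\le\ell+G_\sigma-s\ln K\text{ for some }\sigma\}.$$
Write $p_\ell(A)=\Pr(C(\ell)\cap A\ne\emptyset)$. Every set $A$ has a narrow threshold in $\ell$.

**Lemma A.3.** Let $\lambda\ge1$ and $\Lambda=4\sqrt{s\lambda/K}+2\lambda$. If $p_\ell(A)>2e^{-\lambda}$, then $p_{\ell+\Lambda}(A)\ge1-2e^{-\lambda}$.

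*Proof.* Conditioning on $M$ gives
$$p_\ell(A)=\mathbb E\big[1-\exp(-e^\ell S)\big],\qquad S=K^{-s}\sum_\sigma e^{-d_H(M_\sigma,A)}.\tag{7}$$
Fix a column $i$. Write $S=K^{-1}\sum_kS_k$, where $S_k$ is the average conditional on $\sigma_i=k$. Changing the entry $(k,i)$ changes only $S_k$. Its new value is at most $eS_{k'}$ for every $k'$, because the corresponding strings differ in at most one position. The new value is therefore at most $eS$. By symmetry, $\ln S$ changes by at most $e/K$.

McDiarmid's (1989) inequality bounds each one-sided deviation $t$ of a function of independent variables with bounded differences $c_j$ by $\exp(-2t^2/\sum c_j^2)$. Put $t=2\sqrt{s\lambda/K}$ and $\mu=\mathbb E\ln S$. Each of the events $\ln S>\mu+t$ and $\ln S<\mu-t$ then has probability at most $e^{-\lambda}$.

By (7), $p_\ell(A)\le e^{-\lambda}+e^{\ell+\mu+t}$. The hypothesis forces $\ell+\mu+t>-\lambda$, and hence $\ell+\Lambda+\mu-t>\lambda$. Applying (7) again gives
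$$1-p_{\ell+\Lambda}(A)\le e^{-\lambda}+\exp(-e^\lambda)\le2e^{-\lambda}.\qquad∎$$

We need two further estimates. For a fixed string $x$ and any set $A$,
$$p_\ell(\{x\})\le e^{\ell-s/3},\qquad |A|/Q^s\le2p_0(A).\tag{8}$$
The first follows from (7), since $\mathbb ES=(1/Q+(1-1/Q)/e)^s\le e^{-s/3}$. For the second, $\max_\sigma G_\sigma-s\ln K$ is a standard Gumbel variable, so it is nonnegative with probability $1-1/e\ge1/2$. Conditionally on this event, the maximizing $\sigma$ gives a uniform string $M_\sigma\in C(0)$.

Now let $r\le n\le q$ and $\delta\in(0,1)$. Put
$$\lambda=\ln(15q^3/\delta),\qquad\rho=r\Lambda+\lambda.$$
Draw independent clusters $C_1,\dots,C_r$, where $C_j$ has level $(r+1-j)\Lambda$ and matrix $M^j$. Independently draw $n$ *target* strings. Each target is uniform, but the targets may depend on one another.

Let $F$ be the union of the clusters and the targets. Given any fixed map $y:\mathcal X\to\mathcal Y\setminus\{0\}$, define $f(x)=y(x)$ on $F$ and $f(x)=0$ elsewhere.

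**Proposition A.4.** Suppose $\rho\le s/3$. For every $(r,q)$-algorithm, with probability at least $1-\delta$, each string of $B\cap F$ is within Hamming distance $\rho$ of some $M^j_\sigma$.

*Proof.* Fix the algorithm's randomness. Define an *ideal run* in which round $j$ and the evaluations following it are answered with $C_1\cup\dots\cup C_j$ in place of $F$. The initial evaluations use the empty set. At each stage, call the remaining clusters and the targets *hidden*.

A string determined by the visible clusters is independent of the hidden part. By (8) and $\rho\le s/3$, it belongs to that part with probability at most
$$(r+n)e^{-\lambda}\le2qe^{-\lambda}.\tag{9}$$

Consider a call in round $j$ of the ideal run, and condition on $C_1,\dots,C_{j-1}$. Its reward $R$ is then fixed. Order the strings by decreasing $R(x,y(x))$, using the solver's rule for ties. Let $A$ be the shortest initial segment with $p_{(r-j)\Lambda}(A)>2e^{-\lambda}$. It exists because $p_0(\mathcal X)=1-1/e$. Let $A^-$ be $A$ without its last string.

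By Lemma A.3, $C_j$ misses $A$ with probability at most $2e^{-\lambda}$. Each hidden cluster meets $A^-$ with probability at most $2e^{-\lambda}$. By (8), each target does so with probability at most $4e^{-\lambda}$. Except with probability $6qe^{-\lambda}$, some string of $C_j$ therefore ranks at least as high as every hidden string.

Suppose also that the string in the ideal answer is not hidden. By (9), this fails with probability at most $2qe^{-\lambda}$. The ideal answer is then a true pair $(x,f(x))$. Every true pair that is absent from the ideal instance comes from a hidden string, and so cannot outrank it. The true and ideal answers agree.

There are at most $q^2$ calls. There are at most $(r+1)q+n\le2q^2$ evaluations and outputs, and (9) applies to each. Finally, a cluster has a ball of radius greater than $\rho$ with probability at most $e^{-\lambda}$. The total failure probability is at most
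$$(8q^3+4q^3+r)e^{-\lambda}\le\delta.$$
Outside these events, the true and ideal runs coincide, no output is a target, and all radii are at most $\rho$. ∎

In the next two proofs we take $s=\lfloor m/2\rfloor$. We may assume $m=2s$, since for odd $m$ we can append a coordinate equal to $1$ to each $y(x)$ and each vector of $P$.

### A.5 Proof of Theorem 3.3

Take $Q=2$, $K=1$, $\delta=1/8$, and independent targets. For sufficiently small $c$, the hypothesis and $r\ge1$ imply
$$r\le n/8,\qquad\rho\le\frac{s}{64\ln(4n)},\qquad n^2e^{-s/8}\le1/8.$$
Put $h=\lfloor s/(8\ln(4n))\rfloor\ge1$. Let the $i$th pair of coordinates of $y(x)$ be $(h+1,h)$ if $x_i=1$, and $(h,h+1)$ otherwise. Every such box has volume $v=(h(h+1))^s$. Two boxes whose strings are at distance $k$ intersect in volume $v(h/(h+1))^k$.

By Hoeffding's inequality, the targets are pairwise at distance at least $s/4$ with probability at least $7/8$. Their pairwise intersections then have volume at most $ve^{-s/(8h)}\le v/(4n)$. Hence $\mathrm{OPT}\ge7nv/8$.

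Since $K=1$, each matrix $M^j$ is a single string. A box whose string is within distance $\rho$ of $M^j$ has volume at most $v\rho/(h+1)\le v/8$ outside $[0,y(M^j)]$. On the event of Proposition A.4,
$$a(B)\le rv+nv/8\le nv/4.$$
Both events hold with probability at least $3/4$. Averaging over the construction gives the required fixed instance. ∎

### A.6 Proof of Theorem 3.5

Take $Q=n$. Obtain the targets from one uniform string by adding each of $0,\dots,n-1$ to all its symbols modulo $n$. Put $H=(mn)^3$, and let the $i$th pair of coordinates of $y(x)$ be
$$(H+x_i,\ H+n+1-x_i).$$
Let $P$ consist of the vectors in $\{H,\dots,H+n\}^m$ with at most two coordinates above $H$, with one exception. We omit a vector if those two coordinates form one of the $s$ pairs and their excesses over $H$ sum to at least $n+1$. Then $|P|\le(nm+1)^2$ and $b=O(\log(nm))$.

Index unit cells by their upper corners. Consider an undominated cell below $y(x)$ with at most two coordinates above $H$. These coordinates must form some pair $i$, with excesses exactly $(x_i,n+1-x_i)$. There are exactly $H^{m-2}$ such cells for each $i$, and different values of $(i,x_i)$ give disjoint sets of cells.

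The number of cells in $[0,H+n]^m$ with at least three coordinates above $H$ is at most
$$\binom m3n^3(H+n)^{m-3}\le H^{m-2}.$$
Writing $\mathrm{cov}(B)=|\{(i,x_i):x\in B\cap F,\ i\le s\}|$, we conclude that
$$\mathrm{cov}(B)\le a(B)/H^{m-2}\le\mathrm{cov}(B)+1.$$

The targets cover all $sn$ position–symbol pairs, so $\mathrm{OPT}\ge snH^{m-2}$. The matrices $M^1,\dots,M^r$ contain $sn(1-(1-1/n)^{rK})$ distinct position–symbol pairs in expectation. On the event of Proposition A.4, the output covers at most $n\rho$ others. Thus, whenever $\rho\le s/3$,
$$\mathbb E\,\frac{a(B)}{\mathrm{OPT}}\le1-(1-1/n)^{rK}+\frac{\rho+1}{s}+\delta,\qquad\frac{\rho+1}{s}\le4r\sqrt{\frac{\lambda}{sK}}+\frac{4r\lambda}{s}.\tag{10}$$

For part 1, set $\delta=\alpha/4$. Choose $c_\alpha$ so that the hypothesis implies
$$r\le\frac\delta8\min\{n,\ (ns/\lambda)^{1/3},\ s/\lambda\}.$$
Take $K=\lfloor\delta n/r\rfloor\ge\delta n/(2r)$. Then $(\rho+1)/s\le\delta/4+\delta/2$ and $1-(1-1/n)^{rK}\le\delta$. The expected ratio in (10) is at most $3\delta<\alpha$.

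For part 2, take $K=1$. The hypothesis gives $s\ge64r^2\lambda/\delta^2$, so $(\rho+1)/s\le\delta\le1/3$, and (10) gives the stated bound.

In both cases, averaging over the construction yields a fixed instance. ∎

### A.7 Connection to Prior Bounds

The table omits logarithmic factors. It assumes fixed accuracy, $8n^2\le q\le\mathrm{poly}(nm)$, and $b=C\log(nm)$ for a sufficiently large constant $C$. The lower bounds also apply to expected round counts, by stopping an algorithm after twice its bound on the expected number of rounds.

| Goal | From earlier methods | This work, upper and lower bound |
|---|---|---|
| $\varepsilon$-additive greedy sequence, $\varepsilon\le1/4$ | $\min\{n,m\}$ | $\min\{n,\sqrt m\}$ (Theorems 3.2, 3.3) |
| Ratio $\alpha\in(0,1-1/e)$ | $\min\{n,m\}$ | $\min\{n,(nm)^{1/3},m\}$ (Theorems 3.4, 3.5) |
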